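# The regularized CQ algorithm without the operator norm: a computed regularization parameter, error bounds, and the failure of prescribed parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The split feasibility problem (SFP) asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed convex sets in Hilbert spaces and $A\neq0$ is bounded and linear. Tian and Zhang combined the stepsize $\lambda_n=\rho_nf(x_n)/\|\nabla f(x_n)\|^2$ with prescribed regularization parameters $\beta_n$ and stated that the iterates converge strongly to the minimum-norm solution. We keep their iteration and stepsize, start at $P_C0$, and compute $\beta_n$ by an explicit formula. For every solvable SFP we obtain strong convergence to the minimum-norm solution, with nonasymptotic error and residual bounds, assuming only $0<\rho_n\le4$ and $\sum\rho_n(4-\rho_n)=\infty$. We also show that the original statement needs correction: for nonterminating runs, it holds for all $C$ and $Q$ if and only if $A$ is surjective. If the range of $A$ is not dense, there is a single problem on which it fails for every admissible choice of parameters and almost every starting point in $C$.

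**MSC:** 47J25; 65J15; 90C25

**Keywords:** split feasibility problem; regularized CQ algorithm; self-adaptive stepsize; minimum-norm solution; error bound

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, and $A:H_1\to H_2$ is a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [1] is to

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$

We write $S$ for its solution set and, when $S\ne\emptyset$, $z=P_S0$ for the minimum-norm solution. Put

$$h(x)=\|(I-P_Q)Ax\|,\qquad f(x)=\tfrac12h(x)^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax .$$

Byrne's CQ algorithm [2] is $x_{n+1}=P_C(x_n-\lambda_n\nabla f(x_n))$ with $0<\lambda_n<2/\|A\|^2$. In 2012, López et al. [3] avoided the use of $\|A\|$ by taking

$$\lambda_n=\frac{\rho_nf(x_n)}{\|\nabla f(x_n)\|^2}, \tag{1.2}$$

and proved weak convergence. Yao et al. [4, 5] obtained strong convergence with stepsizes of this kind by adding an anchor term. Its weights are prescribed, vanishing and nonsummable, and they are not multiplied by $\lambda_n$.

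Tikhonov regularization leads instead to the iteration

$$x_{n+1}=P_C\big(x_n-\lambda_n(\nabla f(x_n)+\beta_nx_n)\big), \tag{1.3}$$

which Xu [6] studied with stepsizes depending on $\|A\|$. In 2017, Tian and Zhang [7] used (1.2) in (1.3), stopping if $\nabla f(x_n)=0$. Their conditions are

- (C1) $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$;
- (C2) $\varepsilon\le\rho_n\le4-\varepsilon$ for some $\varepsilon>0$.

Theorem 3.1 of [7] asserts that $x_n\to z$ under these conditions whenever $S\ne\emptyset$. Its proof uses $\lambda_n\beta_n\le1$ and $\lambda_n\beta_n\to0$. Neither follows from (C1) and (C2), because $\lambda_n$ may be unbounded.

There are other routes to strong convergence. Haugazeau-type methods [8] project onto intersections of halfspaces and increase a lower bound for $\|z\|$; see Pang [9] for rates. He et al. [10] computed the weights of the Halpern iteration from the iterates. Their analysis requires a nonexpansive map, which the step (1.2) does not provide in general. Barros et al. [11] gave rates for Halpern iterations under Hölder error bounds. Methods with momentum reduce $f$ at the rate $O(n^{-2})$. Among these, Shehu's method [12] selects $z$ but uses the Lipschitz constant, while the method of Deng, Lan and Lin [13] is parameter-free and is aimed at function values. None of these results covers (1.2)–(1.3).

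This paper proves three theorems about (1.2)–(1.3).

1. If $x_0=P_C0$ and $\beta_n$ is computed by an explicit formula, then $x_n\to z$ for every solvable SFP (Theorem 3.1). Condition (C1) disappears, and (C2) is weakened to $0<\rho_n\le 4$ and $\sum\rho_n(4-\rho_n)=\infty$. We obtain error and residual bounds without any regularity assumption.
2. With prescribed $\beta_n$, the assertion of [7] holds for all $C$ and $Q$, on nonterminating runs, exactly when $A$ is surjective (Theorem 3.4).
3. If the range of $A$ is not dense, one problem defeats all parameters satisfying (C1) and (C2), from almost every starting point in $C$ (Theorem 3.5).

The formula for $\beta_n$ maximizes a lower bound for $\|z\|^2$. The idea of maintaining such a bound comes from Haugazeau's method and from Nesterov's estimate sequences [14]. Here it is carried out within (1.3), at the cost of one stored number and no extra projection or application of $A$ or $A^*$.

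## 2 Preliminaries

We set $L=\|A\|^2$. This number is used only in the analysis. We first recall some standard facts.

**Lemma 2.1** (See [3, 15])

(i) *$\|P_Cx-p\|^2\le\|x-p\|^2-\|x-P_Cx\|^2$ for all $x\in H_1$ and $p\in C$.*

(ii) *The functions $h$ and $f$ are convex, continuous and weakly lower semicontinuous, and $\|\nabla f(x)\|^2\le2Lf(x)$.*

(iii) *$\langle\nabla f(x),x-p\rangle\ge2f(x)$ for all $x\in H_1$ and $p\in S$.*

By (iii), if $S\ne\emptyset$, then $\nabla f(x)=0$ if and only if $f(x)=0$.

**Lemma 2.2** (See [16]) *Suppose $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

Our bounds are expressed through the value of the Tikhonov problem. For $\beta>0$, let

$$V(\beta)=\inf_{x\in C}\Big\{\|x\|^2+\frac{2}{\beta}f(x)\Big\},\qquad \mu=\inf_{p\in S}\|p\|^2\in[0,\infty].$$

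If $S\ne\emptyset$, put

$$\Psi(\beta)=\|z\|^2-V(\beta),\qquad \Phi(s)=\Psi(2Ls)+9s\|z\|^2 .$$

**Lemma 2.3** *As $\beta\downarrow0$, $V(\beta)\uparrow\mu$. If $S\neq\emptyset$, then $\Psi(\beta)\downarrow0$, and $\Phi(ts)\ge t\Phi(s)$ for $s>0$ and $0<t\le1$.*

*Proof* Clearly $V$ is nonincreasing and $V\le\mu$. Suppose that its limit $V_0$ at zero is finite. Choose $y_k\in C$ with $\|y_k\|^2+2kf(y_k)\le V_0+1/k$. Then $\{y_k\}$ is bounded and $f(y_k)\to0$. A weak cluster point $p$ lies in $S$ and satisfies $\|p\|^2\le V_0$. Hence $V_0=\mu$.

Now let $S\ne\emptyset$, $x\in C$ and $x_t=(1-t)z+tx$. Convexity gives $h(x_t)\le th(x)$ and $\|x_t\|^2\le(1-t)\|z\|^2+t\|x\|^2$. Thus $V(t\beta)\le(1-t)\|z\|^2+tV(\beta)$, that is, $\Psi(t\beta)\ge t\Psi(\beta)$. The inequality for $\Phi$ follows. □

The next lemma describes one step of (1.3), with $\theta$ standing for $\lambda\beta$.

**Lemma 2.4** *Let $x\in C$, $m\in\mathbb R$, $\rho\in(0,4]$, $\gamma=\rho(4-\rho)/4$ and $g=\nabla f(x)$. Suppose that either $g\ne0$ and $\lambda=\rho f(x)/\|g\|^2$, or $f(x)=0$ and $\lambda=1$. Define*

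$$M(\theta)=m+(4-\rho)\lambda f(x)+\theta\big(\|x\|^2-m-2\lambda\langle g,x\rangle\big)-\theta^2\|x\|^2 .$$

(i) *If $p\in S$, $\|x-p\|^2\le\|p\|^2-m$ and $\theta\in[0,1]$, then*

$$\big\|P_C\big((1-\theta)x-\lambda g\big)-p\big\|^2\le\|p\|^2-M(\theta).$$

(ii) *$M(0)\ge m+\gamma h(x)^2/L$.*

(iii) *$M(\gamma s)\ge(1-\gamma s)m+\gamma s(1-9s)V(2Ls)$ for $0<s\le1/9$.*

*Proof* (i) Let $w=(1-\theta)x-\lambda g$. The hypothesis says that $2\langle x,p\rangle\ge m+\|x\|^2$. Together with Lemma 2.1(iii), this gives

$$2\langle w,p\rangle\ge(1-\theta)(m+\|x\|^2)+4\lambda f(x)-2\lambda\langle g,x\rangle .$$

Since $\lambda^2\|g\|^2=\rho\lambda f(x)$, we also have

$$\|w\|^2=(1-\theta)^2\|x\|^2-2(1-\theta)\lambda\langle g,x\rangle+\rho\lambda f(x).$$

Subtracting yields $\|p\|^2-\|w-p\|^2\ge M(\theta)$. Now apply Lemma 2.1(i).

(ii) Put $d=2f(x)/\|g\|$, with $d=0$ if $f(x)=0$. Then

$$(4-\rho)\lambda f(x)=\gamma d^2,\qquad \lambda\|g\|\le2d,\qquad d^2\ge2f(x)/L .$$

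The first and third relations give (ii).

(iii) Let $\theta=\gamma s$. Since $\gamma\le1$, we have $\theta^2\le\gamma s^2$. Moreover,

$$2\theta\lambda\langle g,x\rangle\le4\gamma sd\|x\|\le\tfrac12\gamma d^2+8\gamma s^2\|x\|^2 .$$

Consequently,

$$M(\gamma s)\ge(1-\gamma s)m+\gamma s\Big[(1-9s)\|x\|^2+\frac{2f(x)}{2Ls}\Big].$$

The bracket is at least $(1-9s)V(2Ls)$. □

The last lemma is used only in Theorem 3.5. Its proof relies on the classical fact that maps of Boole type preserve the family of Cauchy laws [17]. Borel–Cantelli arguments for other nonautonomous compositions of inner functions appear in [18].

**Lemma 2.5** *Let $a_n,b_n>0$ and $\sum a_nb_n=\infty$. Let $E$ be the set of $s_0\in\mathbb R$ for which the sequence $s_{n+1}=a_ns_n-b_n/s_n$ is defined for all $n$ and tends to zero. Then $E$ has Lebesgue measure zero.*

*Proof* Let $\mathbb P_y$ be the Cauchy law with density $y/(\pi(s^2+y^2))$, where $y>0$. Put $B_n(s)=a_ns-b_n/s$ and $\phi_n(y)=a_ny+b_n/y$. For $\xi\ge0$, the function $e^{i\xi B_n}$ is bounded and analytic in the upper half-plane. Poisson's formula gives

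$$\int e^{i\xi B_n}\,d\mathbb P_y=e^{i\xi B_n(iy)}=e^{-\xi\phi_n(y)} .$$

Thus $B_n$ maps $\mathbb P_y$ to $\mathbb P_{\phi_n(y)}$.

Define $D(y,y')=y/y'+y'/y-2$. Write $D=D(y,y')$ and $D^+=D(\phi_n(y),\phi_n(y'))$. Expansion shows that

$$D^+=D\Big(1-\frac{a_nb_n(D+4)}{\phi_n(y)\phi_n(y')}\Big).$$

In particular, $\phi_n(y')/\phi_n(y)\le D^++2\le D+4$. Therefore

$$D^+\le\Big(1-\frac{a_nb_n}{\phi_n(y)^2}\Big)D. \tag{2.1}$$

Give $s_0$ the law $\mathbb P=\mathbb P_1$, and suppose that $c=\mathbb P(E)>0$. The orbit is defined for all but countably many $s_0$. The law of $s_n$ is $\mathbb P_{y_n}$, where $y_0=1$ and $y_{n+1}=\phi_n(y_n)$. Since

$$c\le\liminf\mathbb P(|s_n|\le1)\le\liminf 1/y_n,$$

the number $Y=\sup y_n$ is finite. Hence $k_n=a_{n-1}b_{n-1}/y_n^2\in(0,1/4]$ satisfies $\sum k_n=\infty$ and $\sum k_ny_n=\infty$.

We first show that $c=1$. Take any $y_0'>0$ and put $y_{n+1}'=\phi_n(y_n')$. By (2.1), $y_n'/y_n\to1$, so the total variation distance between $\mathbb P_{y_n}$ and $\mathbb P_{y_n'}$ tends to zero. For each $n$, membership of $s_0$ in $E$ is determined by $s_n$. It follows that $\mathbb P_y(E)=c$ for every $y>0$. As $E=-E$, this means that

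$$\int_0^\infty\frac{1_E(s)-c}{s^2+y^2}\,ds=0\qquad\text{for all } y>0 .$$

By uniqueness for the Stieltjes transform in the variable $s^2$, we get $1_E=c$ almost everywhere. Thus $c=1$.

Next, consider the events $F_n=\{|s_n|>Y\}$. We have

$$\mathbb P(F_n)=\frac2\pi\arctan\frac{y_n}{Y}\ge\frac{y_n}{2Y}.$$

Fix $1\le l\le n$, and now put $y_l'=Y$ and $y_{j+1}'=\phi_j(y_j')$ for $j\ge l$. On $\{|s|>Y\}$, the density of $\mathbb P_{y_l}$ is at most $2y_l/Y$ times that of $\mathbb P_Y$. Hence $\mathbb P(F_l\cap F_n)\le2y_ly_n'/Y^2$. By (2.1),

$$\frac{y_n'}{y_n}\le2+D(y_n,y_n')\le2+\frac Y{y_l}\prod_{j=l+1}^n(1-k_j).$$

It follows that

$$\mathbb P(F_l\cap F_n)\le16\,\mathbb P(F_l)\mathbb P(F_n)+4\,\mathbb P(F_n)\prod_{j=l+1}^n(1-k_j). \tag{2.2}$$

Let $Z_N=\sum_{n=1}^Nk_n1_{F_n}$, so that $\mathbb EZ_N\to\infty$. Telescoping gives $\sum_{l=1}^nk_l\prod_{j=l+1}^n(1-k_j)\le1$. Therefore (2.2) implies

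$$\mathbb EZ_N^2\le16(\mathbb EZ_N)^2+8\,\mathbb EZ_N .$$

The Paley–Zygmund inequality now gives $\liminf_N\mathbb P(Z_N\ge\frac12\mathbb EZ_N)\ge1/64$. So infinitely many $F_n$ occur with probability at least $1/64$. This contradicts $c=1$. □

## 3 Main results

For a sequence $\{\rho_n\}\subset(0,4]$, we write

$$\gamma_n=\frac{\rho_n(4-\rho_n)}4,\qquad T_n=1+\sum_{k=0}^{n-1}\gamma_k .$$

For example, $\rho_n\equiv2$ gives $T_n=n+1$.

**Algorithm 3.1** Set $x_0=P_C0$ and $m_0=\|x_0\|^2$. Given $x_n$ and $m_n$, stop if $\nabla f(x_n)=0$ and $f(x_n)>0$, since then $S=\emptyset$. Otherwise define $\lambda_n$ by (1.2), with $\lambda_n=1$ if $f(x_n)=0$. Compute

$$b_n=\|x_n\|^2-m_n-2\lambda_n\langle\nabla f(x_n),x_n\rangle,\qquad \theta_n=\min\Big\{1,\frac{\max\{b_n,0\}}{2\|x_n\|^2}\Big\},$$

with $\theta_n=0$ if $x_n=0$. Put $\beta_n=\theta_n/\lambda_n$ and

$$\begin{aligned}
x_{n+1}&=P_C\big(x_n-\lambda_n(\nabla f(x_n)+\beta_nx_n)\big),\\
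m_{n+1}&=m_n+(4-\rho_n)\lambda_nf(x_n)+\theta_nb_n-\theta_n^2\|x_n\|^2 .
\end{aligned} \tag{3.1}$$

**Theorem 3.1** *Let $\{\rho_n\}\subset(0,4]$ satisfy $\sum\rho_n(4-\rho_n)=\infty$, and let $\{x_n\}$ and $\{m_n\}$ be generated by Algorithm 3.1.*

(i) *If $S\ne\emptyset$, then $m_n\uparrow\|z\|^2$ and $x_n$ converges strongly to $z=P_S0$. For every $n\ge0$,*

$$\|x_n-z\|^2\le\|z\|^2-m_n\le2\Psi\Big(\frac{4\|A\|^2}{T_n}\Big)+\frac{36\|z\|^2}{T_n}, \tag{3.2}$$

$$\sum_{k=n}^\infty\gamma_k\|(I-P_Q)Ax_k\|^2\le\|A\|^2\big(\|z\|^2-m_n\big). \tag{3.3}$$

(ii) *If $S=\emptyset$, then either the algorithm stops or $m_n\to\infty$.*

*Proof* The algorithm cannot stop if $S\ne\emptyset$, so we may assume in both parts that it does not stop. Let $M_n$ be the function of Lemma 2.4 for $(x_n,m_n,\rho_n)$. Then $m_{n+1}=M_n(\theta_n)$.

If $m_n\ge0$, then $\theta_n$ maximizes $M_n$ on $[0,1]$. This includes the case $x_n=0$, in which $b_n=-m_n\le0$. By Lemma 2.4(ii) and induction, $m_n\ge0$ for all $n$ and

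$$m_{n+1}=\max_{0\le\theta\le1}M_n(\theta)\ge m_n+\frac{\gamma_nh(x_n)^2}{L}. \tag{3.4}$$

We claim that

$$\|x_n-p\|^2\le\|p\|^2-m_n\qquad\text{for all } p\in S,\ n\ge0. \tag{3.5}$$

For $n=0$ this is Lemma 2.1(i), and Lemma 2.4(i) gives the induction step. Thus $m_n$ increases to a limit $m_\infty\le\mu$.

Next, we prove that $m_\infty=\mu$. For $0<s\le1/9$, (3.4) and Lemma 2.4(iii) give

$$m_{n+1}-m_n\ge\gamma_ns\big[(1-9s)V(2Ls)-m_n\big]. \tag{3.6}$$

If $m_\infty<(1-9s)V(2Ls)$, then summing (3.6) contradicts $\sum\gamma_n=\infty$. Hence $m_\infty\ge(1-9s)V(2Ls)$. Letting $s\downarrow0$ and using Lemma 2.3, we obtain $m_\infty=\mu$. This proves (ii).

From now on, let $S\ne\emptyset$ and $\Delta_n=\|z\|^2-m_n$. By (3.5), $\|x_n-z\|^2\le\Delta_n\to0$. Summing (3.4) gives (3.3).

It remains to bound $\Delta_n$. For every $s>0$,

$$\Delta_{n+1}\le(1-\gamma_ns)\Delta_n+\gamma_ns\,\Phi(s). \tag{3.7}$$

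For $s\le1/9$ this follows from (3.6). For $s>1/9$ it follows from $\Delta_{n+1}\le\Delta_n\le\|z\|^2\le\Phi(s)$.

Put $U_n=2\Phi(2/T_n)$, which is the right-hand side of (3.2). Clearly $\Delta_0\le U_0$. Suppose that $\Delta_n\le U_n$, and take $s=2/T_{n+1}$ in (3.7). Since $\gamma_n\le1\le T_n$, we have $\gamma_ns\le1$. Lemma 2.3 gives $U_n\le(T_{n+1}/T_n)U_{n+1}$. Therefore

$$\Delta_{n+1}\le\Big(\frac{T_{n+1}-2\gamma_n}{T_n}+\frac{\gamma_n}{T_{n+1}}\Big)U_{n+1}=\Big(1-\frac{\gamma_n}{T_n}+\frac{\gamma_n}{T_{n+1}}\Big)U_{n+1}\le U_{n+1}.$$

This proves (3.2). □

If some $p\in S$ is known, then $\|p\|^2-m_n$ is a computable upper bound for $\|x_n-z\|^2$. The next corollary shows that the algorithm benefits from regularity of the problem without any change of parameters.

**Corollary 3.2** *Assume $S\ne\emptyset$ and* (C2). *Then Algorithm 3.1 satisfies $\sum f(x_n)<\infty$ and $\min_{k\le n}h(x_k)=o(n^{-1/2})$. Moreover:*

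(i) *If $z=P_C(-A^*y)$ for some $y$ in the normal cone to $Q$ at $Az$, then $\|x_n-z\|^2=O(1/n)$ and $\min_{k\le n}h(x_k)=O(1/n)$.*

(ii) *If $\operatorname{dist}(x,S)\le Kh(x)^q$ for all $x\in C$ with $\|x\|\le\|z\|$, where $0<q\le1$, then $\|x_n-z\|^2=O(n^{-q/(2-q)})$.*

(iii) *If $C=H_1$, $Q$ is a singleton, and $\|Ax\|\ge\sigma\|x\|$ on $(\ker A)^\perp$ for some $\sigma>0$, then*

$$\|x_{n+1}-z\|^2\le(1-\gamma_n\sigma^2/L)\|x_n-z\|^2 .$$

*Proof* Under (C2), $\inf\gamma_n>0$. Thus (3.3) gives summability and $\min_{n\le k\le2n}h(x_k)^2=O(\Delta_n/n)$.

In (i), every $x\in C$ satisfies

$$\|z\|^2-\|x\|^2\le2\langle z,z-x\rangle\le2\langle y,Ax-Az\rangle\le2\|y\|h(x).$$

Hence $\Psi(\beta)\le\sup_{t\ge0}(2\|y\|t-t^2/\beta)=\beta\|y\|^2$, and (3.2) applies.

In (ii), we have $\|z\|^2-\|x\|^2\le2K\|z\|h(x)^q$ on $C$. The same maximization gives $\Psi(\beta)=O(\beta^{q/(2-q)})$.

In (iii), Lemma 2.1(iii) holds with equality and $P_C=I$. The proof of Lemma 2.4(i) then shows by induction that $\Delta_n=\|x_n-z\|^2$. Since $x_n-z\in(\ker A)^\perp$, the claim follows from (3.4). □

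The linear rate in (iii) is impossible with nonsummable anchoring weights when $z\ne0$. Indeed, suppose that $x_{n+1}=(1-\alpha_n)x_n-\lambda_n\nabla f(x_n)$ with $\alpha_n\ge0$, (1.2) and (C2). Then $\alpha_n\|x_n\|\le\|x_{n+1}-z\|+\|x_n-z\|$, so $\sum\alpha_n=\infty$ forces $\sum\|x_n-z\|=\infty$.

Theorem 3.1 also gives a bound for inexact data which does not deteriorate as $n$ grows.

**Corollary 3.3** *Under the assumptions of Theorem 3.1(i), let $Q_\delta\supset Q$ be closed and convex, with every point within distance $\delta$ of $Q$. Run Algorithm 3.1 with $Q_\delta$ in place of $Q$, and let $z$ and $\Psi$ refer to the exact problem. Then, for every $\beta>0$ and every $n$ with $T_n\ge4L/\beta$,*

$$\|x_n-z\|^2\le2\Psi(2\beta)+\frac{2\delta^2}\beta+\frac{36\|z\|^2}{T_n}.$$

*Proof* Mark the objects of the perturbed problem by $\delta$. Since $z\in S_\delta$, we have $\|z_\delta\|\le\|z\|$. Applying (3.5) and (3.2) to the perturbed problem gives

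$$\|x_n-z\|^2\le\|z\|^2-m_n\le2\big(\|z\|^2-V_\delta(\beta)\big)+36\|z\|^2/T_n .$$

Finally, $h\le h_\delta+\delta$ implies $h_\delta^2\ge h^2/2-\delta^2$. Hence $V_\delta(\beta)\ge V(2\beta)-\delta^2/\beta$. □

We now turn to prescribed parameters. A run of the algorithm of [7] that stops returns a point of $S$, which need not be $z$. We therefore consider only nonterminating runs.

**Theorem 3.4** *For a nonzero bounded linear operator $A$, the following are equivalent.*

(i) *$A$ is surjective.*

(ii) *For all $C$ and $Q$ with $S\ne\emptyset$, and all parameters satisfying* (C1) *and* (C2), *every nonterminating sequence generated by* (1.2)–(1.3) *converges strongly to $P_S0$.*

*The equivalence remains true if* (ii) *is restricted to $x_0=P_C0$.*

*Proof* Suppose that $A$ is surjective. Then $\|A^*y\|\ge\sigma\|y\|$ for some $\sigma>0$, and so $\varepsilon/(2L)\le\lambda_n\le2/\sigma^2$. Thus $\alpha_n=\lambda_n\beta_n$ satisfies $\sum\alpha_n=\infty$ and $\alpha_n/\gamma_n\to0$. For large $n$, apply Lemma 2.4(i) and (iii) with $p=z$, $m=\|z\|^2-\|x_n-z\|^2$ and $s=\alpha_n/\gamma_n$. This gives

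$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_n\Phi(\alpha_n/\gamma_n).$$

Lemmas 2.2 and 2.3 imply that $x_n\to z$.

Conversely, suppose that $A$ is not surjective. We construct a unit vector $v$ and a set $Q$ such that, for $C=\{sv:0\le s\le1\}$,

$$S=\{v\}\qquad\text{and}\qquad\lim_{s\uparrow1}\frac{\|\nabla f(sv)\|}{h(sv)}=0 . \tag{3.8}$$

*Case 1.* There is a unit vector $w\in\ker A^*$. Choose a unit vector $v$ with $Av\ne0$, and let $Q$ be the closed unit ball centered at $Av+w$. Note that $w\perp Av$. For $s<1$, the residual $(I-P_Q)A(sv)$ is therefore a nonzero multiple of $(s-1)Av-w$. The quotient in (3.8) is at most $(1-s)\|A^*Av\|$, so (3.8) holds.

*Case 2.* The operator $A^*$ is injective. Then the range of $A$ is dense and not closed, so the range of $A^*$ is not closed. Consequently, $A^*$ is not bounded below on any closed subspace of finite codimension. We can thus choose orthonormal vectors $w_1,w_2,\dots$ with $0<\|A^*w_k\|\le2^{-k}$.

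By Baire's theorem, there is a unit vector $v$ with $a_k=\langle Av,w_k\rangle\ne0$ for all $k$. Changing the signs of the $w_k$, we may assume that $a_k>0$. Let

$$Q=\{y:\langle y,w_k\rangle\ge(1-1/k)a_k\text{ for all }k\ge1\}.$$

Then

$$(I-P_Q)A(sv)=-\sum_{k}a_k\max\{1-1/k-s,0\}\,w_k .$$

This vector is nonzero exactly when $s<1$. If $1-1/j\le s<1$, only indices $k>j$ occur, and the quotient in (3.8) is at most $2^{-j}$. Again (3.8) holds.

In either case, take $\rho_n=1$ and $x_0=0=P_C0$. Write $x_n=s_nv$ and $c_n=-\langle\nabla f(x_n),v\rangle$. If $s_n<1$, then Lemma 2.1 gives

$$c_n\ge2f(x_n)>0,\qquad \lambda_n\ge\frac1{2L},\qquad \lambda_nc_n\le\frac{f(x_n)}{\|\nabla f(x_n)\|}\le\frac{1-s_n}2 .$$

Hence, for any $\beta_n>0$,

$$s_{n+1}=\max\{0,(1-\lambda_n\beta_n)s_n+\lambda_nc_n\}<1,$$

and the run never stops. Define $\{\beta_n\}$ recursively, using a counter that starts at $j=2$.

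- If $\lambda_n\ge j$, put $\beta_n=1/j$ and increase $j$ by one. Then $s_{n+1}\le1/2$.
- Otherwise put $\beta_n=\min\{c_n/2,1/(n+2)\}$. Then $s_{n+1}\ge s_n+f(x_n)/(2L)$.

Suppose that the second alternative occurs for all large $n$. Then $s_n$ eventually increases and $f(x_n)\to0$, so $s_n\to1$. By (3.8), $\lambda_n\to\infty$ while $j$ stays fixed, a contradiction. So the first alternative occurs infinitely often. The resulting sequence $\{\beta_n\}$ satisfies (C1), but $s_n\le1/2$ infinitely often. Thus $x_n\not\to v$. □

In this proof the sequence $\{\beta_n\}$ was tailored to the problem. The final theorem shows that further conditions on the parameters, such as monotonicity, cannot rescue the statement of [7]. It applies already to $A:\mathbb R\to\mathbb R^2$, $As=(s,0)$.

**Theorem 3.5** *Suppose that $A\ne0$ and that the range of $A$ is not dense. There are a line $C=\mathbb Rv$ and a compact convex set $Q$, with $S=\{0\}$, that have the following property. Whenever*

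$$0<\rho_n<4,\qquad\beta_n>0,\qquad\sum\rho_n(4-\rho_n)\beta_n=\infty,$$

*and in particular under* (C1) *and* (C2), *the iteration* (1.2)–(1.3) *neither stops nor converges weakly to $0$, for Lebesgue almost every $x_0\in C$.*

*Proof* Choose a unit vector $w_*\in\ker A^*$ and a vector $y\perp w_*$ such that $v=A^*y$ has norm one. Put $r=1/(2\|y\|)$. Since $\langle Av,y\rangle=1$, we have $\|Av\|\ge2r$. For $|s|\le r$, define

$$w(s)=sy+\sqrt{1-s^2\|y\|^2}\;w_*,\qquad q(s)=sAv-\frac{s^2}2w(s).$$

Then $\|w(s)\|=1$, $A^*w(s)=sv$ and $\|w'(s)\|\le1/r$. Let $Q$ be the convex hull of $\{q(s):|s|\le r\}$. It is compact, because this arc lies in a finite-dimensional subspace.

For $|s|,|t|\le r$,

$$\langle w(s),q(t)-q(s)\rangle=-\frac{(s-t)^2}2+\frac{t^2}4\|w(s)-w(t)\|^2\le0 .$$

So $w(s)$ is an outer normal to $Q$ at $q(s)$, and $P_Q(sAv)=q(s)$. Hence

$$f(sv)=\frac{s^4}8,\qquad\nabla f(sv)=\frac{s^3}2v\qquad(|s|\le r).$$

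Write the iteration on $C$ as $x_n=s_nv$ and $s_{n+1}=G_n(s_n)$. The last formulas give

$$G_n(s)=\Big(1-\frac{\rho_n}4\Big)s-\frac{\rho_n\beta_n}{2s}\qquad(0<|s|\le r). \tag{3.9}$$

Next, let $s>r$. The function $\langle Av,q(t)\rangle=t\|Av\|^2-t^3/2$ increases on $[-r,r]$. Thus $Av$ is also an outer normal to $Q$ at $q(r)$. It follows that $P_Q(sAv)=q(r)$, with residual

$$R(s)=\frac{r^2}2w(r)+(s-r)Av .$$

The component of $R(s)$ along $w_*$ is a nonzero constant. So $\|R(s)\|^2$ is a quadratic polynomial without real zeros, and

$$G_n(s)=s-\frac{\rho_n\|R(s)\|^2}{2\|A^*R(s)\|^2}\big(\langle R(s),Av\rangle+\beta_ns\big)\qquad(s>r).$$

This rational function is not constant. Otherwise the irreducible polynomial $\|R(s)\|^2$ would divide $\|A^*R(s)\|^2$, and the ratio $\|A^*R(s)\|^2/\|R(s)\|^2$ would be constant. But this ratio equals $r^2$ at $s=r$, while its limit at infinity is

$$\frac{\|A^*Av\|^2}{\|Av\|^2}\ge\|Av\|^2\ge4r^2 .$$

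The same argument applies to $s<-r$, with $q(-r)$ in place of $q(r)$.

We have shown that $S=\{0\}$, and that each $G_n$ consists of finitely many nonconstant rational pieces on $\mathbb R\setminus\{0\}$. Preimages of null sets under $G_n$ are therefore null. In particular, the set of starting points for which some $s_n$ vanishes is null, and all other runs are nonterminating.

For $N\ge0$, let $E_N$ be the set of points whose orbit tends to zero when the formula in (3.9) is applied on all of $\mathbb R\setminus\{0\}$ for $n\ge N$. Lemma 2.5, with $a_n=1-\rho_n/4$ and $b_n=\rho_n\beta_n/2$, shows that $E_N$ is null. If a nonterminating run satisfies $s_n\to0$, then it eventually stays in $[-r,r]$, so $s_N\in E_N$ for some $N$. Its starting point thus lies in a countable union of null sets. Weak and strong convergence coincide on the line $C$, and the theorem follows. □

## 4 Conclusion

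With prescribed regularization parameters, the regularized CQ algorithm with stepsize (1.2) converges on all nonterminating runs, for all solvable choices of $C$ and $Q$, exactly when the nonzero operator $A$ is surjective. Starting at $P_C0$ and computing the parameter as in Algorithm 3.1 removes this restriction. The iteration then converges strongly to the minimum-norm solution of every solvable SFP, provided that $0<\rho_n\le4$ and $\sum\rho_n(4-\rho_n)=\infty$. It satisfies the bounds (3.2) and (3.3) and needs neither $\|A\|$ nor a regularization schedule. These bounds concern the iteration (1.3), which has no momentum term; we do not claim that they are optimal among all first-order methods.

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
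3. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
4. Yao, Y, Postolache, M, Liou, YC: Strong convergence of a self-adaptive method for the split feasibility problem. Fixed Point Theory Appl. **2013**, 201 (2013)
5. Yao, Y, Yao, Z, Abdou, AAN, Cho, YJ: Self-adaptive algorithms for proximal split feasibility problems and strong convergence analysis. Fixed Point Theory Appl. **2015**, 205 (2015)
6. Xu, HK: Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. Inverse Probl. **26**, 105018 (2010)
7. Tian, M, Zhang, HF: The regularized CQ algorithm without a priori knowledge of operator norm for solving the split feasibility problem. J. Inequal. Appl. **2017**, 207 (2017)
8. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248-264 (2001)
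9. Pang, CHJ: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
10. He, S, Xu, HK, Dong, QL, Mei, N: Convergence analysis of the Halpern iteration with adaptive anchoring parameters. Math. Comput. **93**, 327-345 (2024)
11. Barros, P, Guigues, V, Behling, R, Santos, LR: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
12. Shehu, Y: Strong hierarchical selection for inertial forward-backward at the critical Tikhonov exponent. arXiv:2611.40145 (2026)
13. Deng, Q, Lan, G, Lin, Z: Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319 (2024)
14. Nesterov, Y: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
15. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
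16. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
17. Letac, G: Which functions preserve Cauchy laws? Proc. Am. Math. Soc. **67**, 277-286 (1977)
18. Benini, AM, Evdoridou, V, Fagella, N, Rippon, PJ, Stallard, GM: Shrinking targets and recurrent behaviour for forward compositions of inner functions. arXiv:2405.11866 (2024)
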